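# The Simplex Gradient, Circumradii, and the Radon–Hurwitz Number

Claude

*Autonomous unpublished manuscript*

Convergence proofs based on the simplex gradient ask that the condition number of the simplices, multiplied by their size, tend to zero. For triangles it is enough that the circumradius tend to zero. We show that in $R^N$, for objectives of class $C^{N-1,1}$ and noise that is small relative to the width of the simplices, it is enough to control the circumradii in $N(N+1)/2-\rho(N/2)-1$ fixed inner product norms, where $\rho$ is the Radon–Hurwitz function. This number is exact: no smaller set of $C^{1,1}$ test functions can certify the convergence of simplex gradients on arbitrary sequences of simplices. If both the objectives and the tests are of class $C^{r,1}$ with $1\le r\le N-2$, then no countable set of tests can do so.

## 1. Introduction

Sampling methods such as Nelder-Mead, [12], and implicit filtering, [5], are used on objectives of the form

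$$f(x)=f_s(x)+\phi(x), \tag{1}$$

where $f_s$ is smooth and $\phi$ is a bounded perturbation. Bortz and Kelley, [4], building on [7], analyze such methods by comparing $\nabla f_s$ with the gradient of the affine interpolant of $f$ on a simplex. The comparison needs a hypothesis on the shape of the simplex, which they express with a condition number.

In this paper we determine how far that hypothesis can be weakened, and how many functions one must examine in order to verify the weakened form. We first recall the estimate from [4] and state the main result. In § 2 we prove a convergence theorem in which no condition number appears. In § 3 we show that neither its number of circumradii nor its smoothness assumption can be reduced.

Throughout, $N\ge2$, norms without subscripts are $l^2$ norms, and $e_i$ is the $i$th coordinate vector. For an integer $r\geq 1$, $C^{r,1}$ is the class of $C^r$ functions on $R^N$ whose derivatives of order $r$ are locally Lipschitz continuous.

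**Definition 1** *Let $S$ be a simplex with vertices $x_1,\dots,x_{N+1}$, and let $V$ be the matrix with columns $v_j=x_{j+1}-x_1$. We always assume that $V$ is nonsingular. We write $\kappa(V)$ for its condition number and set $\sigma_+(S)=\max_j\|v_j\|$. The* **simplex gradient** *of $f$ and, for differentiable $f$, its* **error** *are*

$$D(f:S)=V^{-T}\big(f(x_{j+1})-f(x_1)\big)_{j=1}^N,\qquad E(f:S)=D(f:S)-\nabla f(x_1).$$

Since $D(f:S)$ is the gradient of the affine interpolant, it does not depend on the order of the vertices. Let $\|\phi\|_S=\sup_S|\phi|$. The estimate in [4] and [7] is

$$\|D(f:S)-\nabla f_s(x_1)\|\le K\kappa(V)\left(\sigma_+(S)+\frac{\|\phi\|_S}{\sigma_+(S)}\right), \tag{2}$$

where $K$ depends on $N$ and on the Lipschitz constant of $\nabla f_s$.

For a sequence $\{S^k\}$, let $\underline f^k$ be the mean of $f$ over the vertices of $S^k$. Theorem 2 of [4] concludes that the accumulation points of the simplices are critical for $f_s$ if the sufficient decrease condition

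$$\underline f^{k+1}-\underline f^k<-\alpha\|D(f:S^k)\|^2 \tag{3}$$

holds for some $\alpha>0$ and all large $k$, and

$$\kappa(V^k)\left(\sigma_+(S^k)+\frac{\|\phi\|_{S^k}}{\sigma_+(S^k)}\right)\to0. \tag{4}$$

That theorem is stated for Nelder-Mead simplices, but the argument applies to any sequence, and we work in that generality. The role of $\kappa(V^k)\sigma_+(S^k)\to0$ is to make the simplex gradient accurate for all smooth functions. One could instead try the simplex gradient on a few functions whose gradients are known.

**Definition 2** *A sequence $\{S^k\}$* **collapses** *to $x^*$ if all its vertices converge to $x^*$. It is then* **consistent** *for $g$ if $D(g:S^k)\to\nabla g(x^*)$. A set $G\subset C^{r,1}$ is a* **test set** *for $C^{r,1}$ if every collapsing sequence that is consistent for each $g\in G$ is consistent for each function in $C^{r,1}$.*

A test with a positive definite quadratic $q_A(x)=x^TAx$ measures a circumradius. The point $x_1+z$ is equidistant from the vertices in the norm $q_A^{1/2}$ exactly when $2v_j^TAz=v_j^TAv_j$ for all $j$, that is, when $2Az=E(q_A:S)$. So the circumradius of $S$ in that norm is

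$$R_A(S)=\tfrac12\|A^{-1/2}E(q_A:S)\|. \tag{5}$$

In the plane one test is enough. This is the circumradius condition of Rand, [13], and Kobayashi and Tsuchiya, [9], which weakens the maximum angle condition, [2], [6]. In three dimensions the ordinary circumradius fails because of the flat tetrahedra known as slivers, and [10] replaces it with a quantity built from a continuum of planar projections.

The closest earlier result is that of Bloom and Calvi, [3], on interpolation of any degree. For degree one it says that consistency for the $N(N+1)/2$ quadratic monomials implies consistency for all $C^N$ functions. They also give examples on the optimality of their theorem. Their criterion uses three tests in the plane, where one suffices. To our knowledge the least number of tests has not been determined for any $N\ge3$.

Write a positive integer as $n=2^{4a+b}n'$, with $n'$ odd and $0\le b\le3$. The Radon–Hurwitz function is $\rho(n)=8a+2^b$. We put $\rho(N/2)=0$ for odd $N$ and define

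$$m(N)=\frac{N(N+1)}2-\rho(N/2)-1. \tag{6}$$

For $N=2,\dots,8$ the values are $1,5,7,14,19,27,31$.

**Theorem 1** *Let $N\ge2$ and $r\ge1$.*

*(a) If $r\ge N-1$, the least size of a test set for $C^{r,1}$ is $m(N)$. It is attained by positive definite quadratic forms.*

*(b) If $r\le N-2$, there is no finite or countable test set for $C^{r,1}$.*

So for smooth functions on tetrahedra five circumradii suffice, and four never do. For the class $C^{1,1}$ used in (2), finite test sets exist only in the plane.

We obtain the lower bounds from examples in which all the tests are passed, (3) holds, there is no noise, and the limit is not a critical point. These examples mark the limits of arguments based on (3) and on tests of this kind. We do not claim that the Nelder-Mead iteration generates them.

The function $\rho$ enters through the following result. The first statement is the classical construction of Hurwitz and Radon. The second is due to Adams, Lax, and Phillips and rests on Adams' theorem on vector fields on spheres. Both can be found in [1]. We call a linear space of square matrices **nonsingular** if all its nonzero elements are nonsingular.

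**Lemma 1** *There is a nonsingular space of real $n\times n$ matrices of dimension $\rho(n)$. Every nonsingular space of real symmetric $N\times N$ matrices has dimension at most $\rho(N/2)+1$.*

## 2. Convergence Results

### 2.1. Quadratic Objectives

We give the symmetric matrices the inner product $\langle A,B\rangle=\operatorname{tr}(AB)$ and take orthogonal complements within that space. For a simplex $S$ and $a,b,u\in R^N$ define

$$a\circ b=V^{-T}\big((a^Tv_j)(b^Tv_j)\big)_{j=1}^N,\qquad M(u)=\sum_{j=1}^N(V^{-1}u)_j\,v_jv_j^T .$$

The error $E$ is linear in the function and vanishes on affine functions. Hence $E(q_A:S)=V^{-T}(v_j^TAv_j)_{j=1}^N$ for every symmetric $A$, and

$$u^TE(q_A:S)=\langle A,M(u)\rangle,\qquad u^T(a\circ b)=a^TM(u)b. \tag{7}$$

We measure the error on quadratics by

$$Q(S)=\max_{\|a\|=\|b\|=1}\|a\circ b\|=\max_{\|u\|=1}\|M(u)\|.$$

This quantity satisfies

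$$\sigma_+(S)\le Q(S)\le\kappa(V)\sigma_+(S). \tag{8}$$

The left inequality follows from $M(v_j)=v_jv_j^T$, and the right one from $\|a\circ b\|\le\|V^{-1}\|\,\|V^Ta\|_\infty\|V^Tb\|$.

Some quadratic tests can be omitted because $M(u)$ is always close to a singular matrix when $S$ is small.

**Lemma 2** *Let $A_1,\dots,A_m$ be symmetric matrices whose orthogonal complement is a nonsingular space. There is $C$, depending only on these matrices, such that for every simplex $S$*

$$Q(S)\le C\Big(\sigma_+(S)+\max_i\|E(q_{A_i}:S)\|\Big).$$

*Proof.* Let $s(M)$ be the least singular value of $M$. The function $s(M)+\max_i|\langle A_i,M\rangle|$ is continuous and positively homogeneous. By hypothesis it is positive at each symmetric $M\ne0$. Compactness of the unit sphere gives $C$ such that

$$\|M\|\le C\Big(s(M)+\max_i|\langle A_i,M\rangle|\Big)$$

for all symmetric $M$.

Let $\|u\|=1$, and let $y$ solve $v_j^Ty=1$ for $1\le j\le N$. Then $\|y\|\ge1/\sigma_+(S)$ and

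$$M(u)y=\sum_j(V^{-1}u)_jv_j=u.$$

Therefore $s(M(u))\le\sigma_+(S)$. By (7), $|\langle A_i,M(u)\rangle|\le\|E(q_{A_i}:S)\|$. Maximizing over $u$ completes the proof. □

We now choose the tests. For odd $N$ let $H$ be the span of $\operatorname{diag}(1,\dots,1,1-N)$. For even $N$ let $H$ consist of the matrices

$$\begin{pmatrix}tI&Y\\Y^T&-tI\end{pmatrix},$$

where $t\in R$ and $Y$ ranges over a nonsingular space of matrices of order $N/2$ and of dimension $\rho(N/2)$. The square of such a matrix is $\operatorname{diag}(t^2I+YY^T,\,t^2I+Y^TY)$. In both cases, then, $H$ is a nonsingular space of dimension $\rho(N/2)+1$.

The elements of $H$ have trace zero, so $I\in H^\perp$. The positive definite matrices therefore form a nonempty open subset of $H^\perp$, and we may fix a positive definite basis $A_1,\dots,A_{m(N)}$ of $H^\perp$. For $N=2$ we may take $A_1=I$. For $N=3$, with $x=(\xi,\eta,\zeta)$, we may take the forms

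$$\|x\|^2,\quad\|x\|^2+\xi\eta,\quad\|x\|^2+\xi\zeta,\quad\|x\|^2+\eta\zeta,\quad3\xi^2+\eta^2+2\zeta^2.$$

Define

$$R(S)=\max_{1\le i\le m(N)}R_{A_i}(S).$$

From here on $C$ denotes positive constants that depend only on $N$ and on such fixed choices. Each edge is a chord of the circumscribed ellipsoid, so $\sigma_+(S)\le2\|A_1^{-1/2}\|R_{A_1}(S)$. Together with (5), (7), and Lemma 2, this gives

$$C^{-1}R(S)\le Q(S)\le C\,R(S). \tag{9}$$

### 2.2. Smooth Objectives with Noise

The passage from quadratics to smooth functions is a quantitative form of the theorem of Bloom and Calvi, [3], and the idea is theirs. We include a proof because we need an estimate for a single simplex and for the class $C^{N-1,1}$.

**Lemma 3** *Let $p$ be a product of $n\ge1$ factors of the form $a^T(x-x_j)$, where the unit vector $a$ and the vertex $x_j$ may vary with the factor. If some factor has $j=1$, then $\|D(p:S)\|\le(2Q(S))^{n-1}$.*

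*Proof.* Translate so that $x_1=0$. The factor with $j=1$ vanishes at $0$ and has a simplex gradient of norm one. If $g(0)=0$, then $g(v_i)=D(g:S)^Tv_i$ for every $i$, and hence

$$D\big(a^T(x-x_j)\,g:S\big)=a\circ D(g:S)-(a^Tx_j)D(g:S).$$

By (8), the right side has norm at most $2Q(S)\|D(g:S)\|$. Induction completes the proof. □

Let $w(S)$ be the **width** of $S$, the least distance between two parallel hyperplanes that enclose it.

**Lemma 4** *Let $f$ satisfy* (1) *with $f_s\in C^{N-1,1}$. Let $L$ bound the partial derivatives of $f_s$ of orders $2,\dots,N$ almost everywhere in a neighborhood of $S$. If $Q(S)\le1$, then*

$$\|D(f:S)-\nabla f_s(x_1)\|\le CL\,R(S)+\frac{2\|\phi\|_S}{w(S)}. \tag{10}$$

*Proof.* The oscillation over $S$ of the affine interpolant of $\phi$ is at least $w(S)\|D(\phi:S)\|$ and at most $2\|\phi\|_S$. This accounts for the last term, and it remains to estimate $E(f_s:S)$.

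By mollification we may assume that $f_s\in C^N$. After translating and subtracting an affine function, we may also assume that $x_1=0$, $f_s(0)=0$, and $\nabla f_s(0)=0$. Kergin's interpolant, [8], in the form given in [11], is then

$$p(x)=\sum_{n=1}^NT_n[x-x_1,\dots,x-x_n],$$

where $T_n$ is the $n$-linear form

$$T_n=\int_{t_i\ge0,\ \sum t_i\le1}f_s^{(n)}(t_1v_1+\dots+t_nv_n)\,dt.$$

This polynomial agrees with $f_s$ at all $N+1$ vertices, so $E(f_s:S)=D(p:S)$.

Since $\nabla f_s(0)=0$, the term with $n=1$ is a linear function whose gradient has norm at most $NL\sigma_+(S)$. For $n\ge2$, expansion in coordinates writes the $n$th term as a combination of $N^n$ products of the kind in Lemma 3, with coefficients bounded by $L$. Hence

$$\|E(f_s:S)\|\le NL\sigma_+(S)+L\sum_{n=2}^NN^n(2Q(S))^{n-1}\le CL\,Q(S),$$

and (9) gives the assertion. □

A collapsing sequence that is consistent for $q_{A_1},\dots,q_{A_{m(N)}}$ has $R(S^k)\to0$ by (5). By (9) and Lemma 4 it is consistent for all of $C^{N-1,1}$. This proves the upper bound in Theorem 1(a). It also shows that $R(S^k)\to0$ is necessary and sufficient for a collapsing sequence to be consistent for that class.

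**Theorem 2** *Let $f$ satisfy* (1) *with $f_s\in C^{N-1,1}$. Suppose that* (3) *holds for some $\alpha>0$ and all large $k$, and that*

$$R(S^k)+\frac{\|\phi\|_{S^k}}{w(S^k)}\to0. \tag{11}$$

*Then $\nabla f_s$ vanishes at each accumulation point of the simplices.*

*Proof.* By (8) and (9), $Q(S^k)\to0$ and $\sigma_+(S^k)\to0$. If $x^*$ is an accumulation point, some subsequence therefore collapses to $x^*$. The means $\underline f^k$ are eventually decreasing and are bounded along that subsequence, so they converge. Then (3) forces $D(f:S^k)\to0$. Apply Lemma 4 along the subsequence, with $L$ taken on a fixed ball about $x^*$, to obtain $\nabla f_s(x^*)=0$. □

### 2.3. Ill-Conditioned Simplices

Condition (4) implies (11). This follows from (8), (9), and

$$w(S)\ge\min_{\|u\|=1}\|V^Tu\|_\infty\ge\frac{\sigma_+(S)}{\sqrt N\,\kappa(V)}.$$

To see how much more (11) allows, we place the vertices on a moment curve. For $0<h\le\theta\le1$ let $S(h,\theta)$ be the simplex with $x_1=0$ and

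$$v_j=(\lambda_1j,\ \lambda_2j^2,\ \dots,\ \lambda_Nj^N)^T,\qquad\lambda_i=\theta(h/\theta)^i.$$

**Lemma 5** *All edges of $S(h,\theta)$ have length between $h$ and $Ch$. Moreover*

$$Q(S(h,\theta))\le C\theta,\qquad\|V^{-1}\|\le C/\lambda_N,\qquad C^{-1}\le\kappa(V)\,(h/\theta)^{N-1}\le C.$$

*Proof.* We have $h=\lambda_1\ge\dots\ge\lambda_N$, and the first coordinates of the vertices are $0,h,\dots,Nh$. This gives the bounds on the edges. Also $V=\Lambda W$, where $\Lambda=\operatorname{diag}(\lambda_i)$ and $W_{ij}=j^i$ is a fixed nonsingular matrix. This gives the bounds on $\|V^{-1}\|$ and $\kappa(V)$. Finally,

$$e_i\circ e_l=\lambda_i\lambda_l\,\Lambda^{-1}W^{-T}(j^{i+l})_{j=1}^N .$$

If $i+l\le N$, this equals $\theta e_{i+l}$. Otherwise its norm is at most $C\lambda_i\lambda_l/\lambda_N\le Ch$. Bilinearity gives the bound on $Q$. □

So $R(S^k)\to0$ is compatible with $\kappa(V^k)\sigma_+(S^k)^{N-1}$ tending to zero arbitrarily slowly, whereas (4) requires $\kappa(V^k)\sigma_+(S^k)\to0$.

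For simplices with comparable edges the exponent $N-1$ cannot be increased. Suppose all edges of $S$ have length at least $\nu\sigma_+(S)$. For $j\ge2$ the polynomial

$$\prod_{i\ne j}\frac{(x_j-x_i)^T(x-x_i)}{\|x_j-x_i\|^2}$$

is $1$ at $x_j$ and $0$ at the other vertices, so its simplex gradient is $V^{-T}e_{j-1}$. Lemma 3 and $\|V\|\le\sqrt N\sigma_+(S)$ then give

$$\kappa(V)\sigma_+(S)^{N-1}\le N\nu^{-N}(2Q(S))^{N-1}.$$

## 3. Lower Bounds

**Definition 3** *A sequence $\{S^k\}$* **stagnates undetected** *on a $C^1$ function $f$ if it collapses to a point $x^*$ with $\nabla f(x^*)\ne0$, while $D(f:S^k)\to0$ and, for every $\alpha>0$,* (3) *holds for all large $k$.*

Such a sequence is not consistent for $f$.

### 3.1. Too Few Tests

The proof of Lemma 2 shows that, as the simplices shrink, the matrices $M(u)$ with $\|u\|=1$ can have only singular limits. We now show that every nonzero singular matrix is such a limit. The simplices are generalizations of the slivers in [10].

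**Lemma 6** *Let $Z\ne0$ be symmetric with $Ze_N=0$. There are simplices $S_h$, $h>0$, with $x_1=0$, such that as $h\to0$ we have $\|V\|=O(h)$, $\|V^{-1}\|=O(h^{-2})$, and*

$$E(q_A:S_h)=\langle A,Z\rangle e_N+O(h) \tag{12}$$

*for each symmetric $A$.*

*Proof.* Let $n$ be the rank of $Z$, so that $1\le n\le N-1$. Let $\epsilon\in\{-1,1\}^n$ list the signs of the nonzero eigenvalues. Define vectors in $R^n$ and weights by

$$z_j=e_j,\quad c_j=\epsilon_j\quad(1\le j\le n),\qquad z_N=-\frac{\epsilon}{2n},\quad c_N=2n.$$

Summing over these $n+1$ indices,

$$\sum c_jz_j=0,\qquad Z_0:=\sum c_jz_jz_j^T=\operatorname{diag}(\epsilon)+\frac{\epsilon\epsilon^T}{2n}.$$

The last term has norm $1/2$, so $Z_0$ has the same inertia as $\operatorname{diag}(\epsilon)$. By Sylvester's law there is an $N\times n$ matrix $P$ of rank $n$ with $PZ_0P^T=Z$. Its range is that of $Z$ and so lies in $e_N^\perp$.

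Put $y_j=Pz_j$ for $j\le n$ and for $j=N$. Extend $y_1,\dots,y_n$ to a basis $y_1,\dots,y_{N-1}$ of $e_N^\perp$, and set $c_j=0$ for $n<j<N$. Then

$$\sum_{j=1}^Nc_jy_j=0,\qquad\sum_{j=1}^Nc_jy_jy_j^T=Z.$$

Let $S_h$ have the directions

$$v_j=hy_j\quad(j<N),\qquad v_N=hy_N+\frac{h^2}{c_N}e_N.$$

These are linearly independent, and $\|V\|=O(h)$.

A fixed $u\in e_N^\perp$ is a fixed combination of $y_1,\dots,y_{N-1}$. Hence $V^{-1}u=O(h^{-1})$ and $M(u)=O(h)$. On the other hand, $Vc=h^2e_N$, so $V^{-1}e_N=h^{-2}c$ and

$$M(e_N)=h^{-2}\sum_jc_jv_jv_j^T=Z+O(h).$$

This proves the bound on $V^{-1}$, and (12) follows from (7). □

**Theorem 3** *Let $g_1,\dots,g_m\in C^{1,1}$ with $m<m(N)$. There is a sequence of simplices that is consistent for every $g_i$ and stagnates undetected on a strongly convex quadratic. Along this sequence $\kappa(V^k)\sigma_+(S^k)$ is bounded.*

*Proof.* By Rademacher's theorem there is a point at which all the $\nabla g_i$ are differentiable. Take it as the origin. There are then symmetric matrices $B_i$ with

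$$g_i(x)=g_i(0)+\nabla g_i(0)^Tx+q_{B_i}(x)+o(\|x\|^2). \tag{13}$$

By (6), the orthogonal complement of the $B_i$ has dimension at least $\rho(N/2)+2$. By Lemma 1 it contains a singular matrix $Z\ne0$. After a rotation, $Ze_N=0$.

The positive definite cone is open, so it contains a matrix $B$ with $\langle B,Z\rangle\ne0$. Let

$$d=-\langle B,Z\rangle e_N,\qquad f(x)=d^Tx+q_B(x).$$

With $h=2^{-k}$ and $S_h$ from Lemma 6, let $S^k=hd+S_h$. The vertices of $S^k$ are $O(h)$, so the sequence collapses to $0$, where $\nabla f(0)=d\ne0$. The bounds on $V$ and $V^{-1}$ show that $\kappa(V^k)\sigma_+(S^k)=O(1)$.

Translation of the simplex does not change $E(q_A:S)$, and $\nabla q_A(hd)=O(h)$. Hence (12) gives

$$D(q_A:S^k)=\langle A,Z\rangle e_N+O(h). \tag{14}$$

In particular $D(q_{B_i}:S^k)\to0$. The remainder in (13) is $o(h^2)$ at the vertices, and $\|V^{-1}\|=O(h^{-2})$, so its simplex gradient also tends to zero. The sequence is therefore consistent for each $g_i$.

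By (14) and the choice of $d$, $D(f:S^k)=O(h)$. Since $d^Tv_j=O(h^2)$ for every $j$, the value of $f$ at each vertex is $h\|d\|^2+O(h^2)$. Thus

$$\underline f^{k+1}-\underline f^k=-2^{-k-1}\|d\|^2+O(4^{-k}),\qquad\|D(f:S^k)\|^2=O(4^{-k}).$$

So for every $\alpha>0$, (3) holds for all large $k$. □

This completes the proof of Theorem 1(a). Lemmas 2, 4, and 6 also identify all the quadratic test sets. For $r\ge N-1$, finitely many quadratic forms make up a test set for $C^{r,1}$ if and only if the orthogonal complement of their matrices is a nonsingular space.

In Theorem 3 the tests are fixed before the simplices, as they are in an estimate such as (10). The order matters. For a given collapsing sequence, the matrices $A$ with $E(q_A:S^k)\to0$ form a subspace, which is proper unless $Q(S^k)\to0$. If $Q(S^k)\not\to0$, a single quadratic drawn from a density, independently of the sequence, therefore detects this with probability one.

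### 3.2. Too Few Derivatives

Part (a) of the next theorem proves Theorem 1(b). Part (b), which is in the spirit of the optimality examples in [3], shows that Lipschitz continuity in Theorem 2 cannot be relaxed to Hölder continuity in any dimension.

**Theorem 4** *(a) Let $1\le r\le N-2$ and let $g_1,g_2,\ldots\in C^{r,1}$. There is a sequence with $R(S^k)\to0$ that is consistent for every $g_i$ and stagnates undetected on a strongly convex $f\in C^{r,1}$.*

*(b) There is a sequence with $R(S^k)\to0$ that stagnates undetected on a function $f\in C^{N-1}$ whose derivatives of order $N-1$ are locally Hölder continuous with every exponent $\beta<1$. If $N\ge3$, then $f$ can be taken to be strongly convex.*

*Proof.* We use the simplices of Lemma 5, with $h$ small and

$$\theta(h)=h^{(N-1-r)/(N-1)}\ \text{ in (a)},\qquad\theta(h)=1/\log(1/h)\ \text{ in (b)}.$$

In both cases $h\le\theta(h)\to0$. Writing $\lambda(h)$ for $\lambda_N$, we have

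$$\lambda(h)=h^{r+1}\ \text{ in (a)},\qquad\lambda(h)=h^N\log^{N-1}(1/h)\ \text{ in (b)}. \tag{15}$$

We first choose the simplices. In case (a), call $p$ good if the derivatives of order $r$ of every $g_i$ are differentiable at $p$. Almost every point is good, by Rademacher's theorem. At a good point, $g_i$ is the sum of its Taylor polynomial of degree $r+1$ and a remainder that is $o(\|x-p\|^{r+1})$ and has zero gradient at $p$.

On the simplex $p+S(h,\theta(h))$, the error for the Taylor polynomial is $O(\theta(h))$, by Lemmas 4 and 5 and (9). The error for the remainder is $o(h^{r+1})/\lambda(h)=o(1)$, by Lemma 5 and (15). Hence, for each good $p$ and each $i$,

$$E\big(g_i:p+S(h,\theta(h))\big)\to0\quad\text{as }h\to0. \tag{16}$$

In case (b) we call every point good.

For each $k$ choose a good point $p_k$ with $\|p_k-2^{-k}e_N\|\le4^{-k}$, and set

$$S^k=p_k+S(h_k,\theta(h_k)).$$

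Here $h_k$ is taken so small that $h_k\le\theta(h_k)\le4^{-k}$. In case (a) we also require that $\|E(g_i:S^k)\|\le1/k$ for all $i\le k$, which is possible by (16). The sequence collapses to $0$, both $Q(S^k)$ and $R(S^k)$ are $O(4^{-k})$, and in case (a) the sequence is consistent for every $g_i$.

We next construct $f$. The vertices $x^k_1,\dots,x^k_{N+1}$ of $S^k$ are at least $h_k$ apart and lie within $O(4^{-k})$ of $2^{-k}e_N$. So there is $k_0$ such that the closed balls of radius $h_k/3$ about the vertices, for all $k\ge k_0$, are pairwise disjoint and do not contain $0$. We discard the earlier simplices.

Fix a $C^\infty$ function $\chi$, supported in the unit ball, with $\chi(0)=1$. Define

$$\psi_k(x)=-\lambda(h_k)\sum_{j=1}^Nj^N\chi\left(\frac{3(x-x^k_{j+1})}{h_k}\right),\qquad\psi=\sum_{k\ge k_0}\psi_k.$$

For $0\le n\le N$, the derivatives of order $n$ of $\psi_k$ are bounded by $C\lambda(h_k)h_k^{-n}$.

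In case (a), the series and its derivatives through order $r$ converge uniformly, by (15). Since the supports are disjoint, the partial sums have uniformly bounded derivatives of order $r+1$. Hence $\psi\in C^{r,1}$.

In case (b), the series and its derivatives through order $N-1$ converge uniformly. The derivatives of order $N-1$ of $\psi_k$ have Hölder seminorm, with exponent $\beta$, at most $Ch_k^{1-\beta}\log^{N-1}(1/h_k)$. This is summable for each $\beta<1$ because $h_k\le4^{-k}$, so $\psi$ has the required regularity.

In both cases $\nabla\psi(0)=0$. If $N\ge3$, the partial sums have uniformly bounded second derivatives, so $\nabla\psi$ is globally Lipschitz continuous. Let

$$f(x)=e_N^Tx+\psi(x)+\mu\|x\|^2,$$

where $\mu$ exceeds that Lipschitz constant if $N\ge3$, and $\mu=1$ if $N=2$. Then $\nabla f(0)=e_N$, and $f$ is strongly convex when $N\ge3$.

The last coordinate of $x^k_{j+1}$ is $e_N^Tp_k+\lambda(h_k)j^N$. Therefore $e_N^Tx+\psi(x)$ takes the same value, $e_N^Tp_k$, at every vertex of $S^k$. It follows that

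$$\underline f^k=2^{-k}+O(4^{-k}),\qquad D(f:S^k)=\mu\big(2p_k+E(q_I:S^k)\big)=O(2^{-k}).$$

So $D(f:S^k)\to0$ and, for every $\alpha>0$, (3) holds for all large $k$. □

The reflected simplex in multidirectional search, [4], also supplies a centered difference gradient, which is exact on quadratics. The natural tests for it are cubic forms, and we do not know the least number that are needed.

## References

[1] J. F. Adams, P. D. Lax, and R. S. Phillips, *On matrices whose real linear combinations are nonsingular*, Proc. Amer. Math. Soc., 16 (1965), pp. 318–322. Correction, 17 (1966), pp. 945–947.

[2] I. Babuška and A. K. Aziz, *On the angle condition in the finite element method*, SIAM J. Numer. Anal., 13 (1976), pp. 214–226.

[3] T. Bloom and J.-P. Calvi, *A continuity property of multivariate Lagrange interpolation*, Math. Comp., 66 (1997), pp. 1561–1577.

[4] D. M. Bortz and C. T. Kelley, *The simplex gradient and noisy optimization problems*, in Computational Methods for Optimal Design and Control, Birkhäuser, Boston, 1998, pp. 77–90.

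[5] P. Gilmore and C. T. Kelley, *An implicit filtering algorithm for optimization of functions with many local minima*, SIAM J. Optim., 5 (1995), pp. 269–285.

[6] P. Jamet, *Estimations d'erreur pour des éléments finis droits presque dégénérés*, RAIRO Anal. Numér., 10 (1976), pp. 43–61.

[7] C. T. Kelley, *Detection and remediation of stagnation in the Nelder-Mead algorithm using a sufficient decrease condition*, SIAM J. Optim., 10 (1999), pp. 43–55.

[8] P. Kergin, *A natural interpolation of $C^K$ functions*, J. Approx. Theory, 29 (1980), pp. 278–293.

[9] K. Kobayashi and T. Tsuchiya, *A Babuška-Aziz type proof of the circumradius condition*, Japan J. Indust. Appl. Math., 31 (2014), pp. 193–210.

[10] ——, *Error analysis of Lagrange interpolation on tetrahedrons*, arXiv:1606.03918.

[11] C. A. Micchelli and P. Milman, *A formula for Kergin interpolation in $R^k$*, J. Approx. Theory, 29 (1980), pp. 294–296.

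[12] J. A. Nelder and R. Mead, *A simplex method for function minimization*, Comput. J., 7 (1965), pp. 308–313.

[13] A. Rand, *Delaunay Refinement Algorithms for Numerical Methods*, PhD thesis, Carnegie Mellon University, 2009.
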